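\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Whom to Pay for Word of Mouth: Targeted Control of SIS and SIR Information Epidemics on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A campaigner who pays for word of mouth can offer everyone the same incentive, or can favor some groups and change the favorites over time. We study this nonconvex optimal control problem for mean field Susceptible-Infected-Susceptible (SIS) and Susceptible-Infected-Recovered (SIR) epidemics on undirected networks of groups, with quadratic costs and unbounded controls. When all groups have the same contact rate, the largest advantage of targeting in the SIS model is a factor of exactly $\kappa^2$ in the price of incentives, where $\kappa$ is a hypercontractivity constant of the network. Hence the campaign designed for homogeneous mixing is globally optimal for all parameter values if and only if $\kappa=1$. Direct recruitment is uniform when incentives act on senders, and may be targeted when they act on receivers. For SIR, the same comparison holds with a correction that is small when the reach is small. On every connected undirected network, and for both models, we then find to leading order the least cost of making a vanishing seed go viral by incentives alone, when interest varies slowly. The control problem reduces to static eigenvalue problems. With equal contact rates, the limiting optimal plan treats everyone alike while interest is above a critical level and favors some groups while it is below.
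\end{abstract}
\end{frontmatter}

\section{Introduction}

A campaigner can recruit people directly, for example through the mass media, or she can reward them for passing a message on. Kandhway and Kuri \cite{kk14} formulated the choice as an optimal control problem with quadratic costs, a deadline, and a spreading rate that follows the interest of the public. Their population mixes homogeneously, so the campaigner has only to decide when to spend. Real populations are divided by town, age and taste, and she must also decide whom to pay.

Two effects compete. A quadratic cost favors spreading incentives thinly. But referrals compound, which favors concentrating the incentives on a close-knit group, and perhaps moving them along with the message. The problem is not convex, and Pontryagin's principle gives only necessary conditions. In this paper we obtain bounds that hold for all controls. They show that the balance between the two effects is measured by the best constant $\kappa$ in the hypercontractive inequality $\av{f,Af}\le\kappa\|f\|_{4/3}^2$, where $A$ is the contact matrix.

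\textbf{\emph{Related Work:}} Incentives that depend on time and on degree class are studied through the maximum principle in \cite{dayama,kk16}. The closest work is that of Fibich and Golan \cite{fg}, who optimize advertising and peer effects in the Bass model on networks. They prove that in an infinite complete network it is suboptimal to treat two halves of the population differently. They leave open whether their findings, this one included, hold on other networks. Theorem \ref{thm:value} gives a necessary and sufficient condition for networks whose nodes are large groups with equal contact rates, with a terminal reward in place of their discounted one.

Delmas, Dronnier and Zitt \cite{ddz} ask when uniform vaccination is best or worst for the reproduction number. Their problem is static and its cost is linear. The duality between optimizing an eigenvalue under a norm constraint and a functional inequality goes back to Keller \cite{keller}, and identity (\ref{eq:static}) below is of that type. Hypercontractivity on the discrete cube is due to Bonami \cite{bonami} and Beckner \cite{beckner}. Its relation to close-knit sets in graphs is developed in \cite{barak}.

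Stability of SIS models with switching parameters is governed by a joint spectral radius \cite{rami}. A positive switched system can be unstable even if every convex combination of its matrices is stable \cite{gsm}. Stability does follow from that of the frozen systems when the matrices are symmetric or vary slowly \cite{pare}. Targeted incentives make the matrices nonsymmetric, and a campaigner may change them at any speed.

\textbf{\emph{This paper makes the following contributions.}} All of them concern mean field dynamics on connected undirected networks. A network is called regular if all groups have the same contact rate.
\begin{enumerate}[(i)]
\item For SIS on a regular network, a targeted campaign is matched at all times by a uniform one that spends $\kappa^2$ times as much on incentives. On no such network can the factor be lowered (Theorems \ref{thm:compare} and \ref{thm:value}). Direct recruitment must be uniform if incentives act on senders. For SIR we prove a comparison with a correction that depends on the reach (Theorem \ref{thm:sir}).
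\item In the linearized epidemic, moving incentives within a compact convex set of allocations never gives a higher growth rate than the best fixed allocation (Theorem \ref{thm:switch}). This fails on directed networks.
\item For SIS and SIR without direct recruitment, we find the least cost of a campaign to leading order, in the limit of small seeds and slowly varying interest (Theorem \ref{thm:seed}). On regular networks the limiting plan is uniform above a critical interest level and nonuniform below it (Theorem \ref{thm:phase}).
\item We evaluate $\kappa$ in examples (Theorem \ref{thm:kappa}). If people mix according to independent, evenly split binary traits with homophily, then $\kappa=1$ exactly when each trait is shared by at most two thirds of a person's contacts. On $D$-regular graphs with $N$ nodes, $\kappa=1$ requires $D$ of order at least $N^{2/3}$, and this order suffices for good expanders.
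\end{enumerate}

Sections \ref{sec:m1} and \ref{sec:m2} set up the two models, and Sections \ref{sec:a1} and \ref{sec:a2} analyze them. Section \ref{sec:res} works out the consequences and Section \ref{sec:con} concludes. Two longer proofs are in the appendices.

\section{System Model and Problem Formulation: Targeted SIS Epidemic}\label{sec:m1}

The population consists of $N$ large groups. Group $j$ has share $w_j>0$, and $\sum_jw_j=1$. For vectors we write
\[
\av f=\sum_jw_jf_j,\qquad \av{f,g}=\av{fg},\qquad \|f\|_p=\av{|f|^p}^{1/p},\qquad \|f\|=\|f\|_2 .
\]
Products, powers and inequalities of vectors are coordinatewise, and a scalar also stands for a constant vector. A member of group $j$ meets members of group $k$ at rate $A_{jk}$.

\begin{definition}
A \emph{network} is a nonzero, nonnegative, irreducible matrix $A$ with $w_jA_{jk}=w_kA_{kj}$. It is \emph{regular} if $A1=1$. Its hypercontractivity constant is
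\[
\kappa=\max_{f\ge0,\ f\ne0}\frac{\av{f,Af}}{\|f\|_{4/3}^2}.
\]
\end{definition}

On a regular network, $f=1$ shows that $\kappa\ge1$. Homogeneous mixing is the case $A_{jk}=w_k$, where $\kappa=1$.

The spreading rate $\beta(t)\ge0$ is bounded and measurable, and the recovery rate is $\gamma\ge0$. The campaigner chooses a direct recruitment rate $u_j(t)$ and a word-of-mouth incentive $v_j(t)$ for each group. The incentive raises the spreading rate to $\beta(t)+v_j(t)$. It can act on the \emph{sender}, as a referral reward does, or on the \emph{receiver}, as a discount for referred customers does. For a vector $d\ge0$ we accordingly put
\[
M(d)=A\diag(d)\quad\text{(sender version)},\qquad M(d)=\diag(d)A\quad\text{(receiver version)}.
\]
Every theorem below holds for both versions. The two matrices have the same spectral radius $\rho(d)$, which is the largest eigenvalue of the self-adjoint operator $\diag(\sqrt d)A\diag(\sqrt d)$. The function $\rho$ is continuous, nondecreasing and positively homogeneous.

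Let $s_j$ and $i_j$ be the susceptible and infected fractions of group $j$. Every group starts with the same seed $i_0\in(0,1)$. For weights $b,c>0$ the problem is
\begin{align}
\min\ J&=-\av{1-s(T)}+\int_0^T\big(b\|u(t)\|^2+c\|v(t)\|^2\big)\,dt,\label{eq:J}\\
\text{subject to}\quad \frac{di}{dt}&=s\,\big(u+M(\beta+v)\,i\big)-\gamma i,\qquad i(0)=i_0,\label{eq:i}
\end{align}
with $s=1-i$.

\begin{definition}
A \emph{campaign} is a pair of square integrable functions $u,v:[0,T]\to[0,\infty)^N$. In the sender version we require $u(t)$ to be the same for all groups. A campaign is \emph{uniform} if both $u(t)$ and $v(t)$ are the same for all groups.
\end{definition}

We write $J_{\rm tar}(b,c)$ for the infimum of $J$ over all campaigns, and $J_{\rm uni}(b,c)$ for the infimum over uniform ones. On a regular network a uniform campaign keeps all groups in the same state, so $J_{\rm uni}$ is the value under homogeneous mixing. Unlike \cite{kk14}, we put no upper bounds on the controls, and we allow word-of-mouth control in the SIS model.

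\section{System Model and Problem Formulation: Targeted SIR Epidemic}\label{sec:m2}

In the SIR model a spreader who loses interest does so for good. Equations (\ref{eq:J}) and (\ref{eq:i}) are unchanged, but now
\begin{equation}\label{eq:sir}
1-s(t)=i(t)+\gamma\int_0^ti(t')\,dt' .
\end{equation}
In both models we call $\av{1-s(t)}$ the \emph{reach} at time $t$. For uniform campaigns on a regular network, these are the dynamics and cost of the SIR problem in \cite{kk14}.

We also consider, for both models, the launch of a message that almost nobody has heard.

\begin{definition}\label{def:launch}
Fix $\delta\in(0,1)$, $\tau>0$ and a continuous profile $\bar\beta:[0,\tau]\to[0,\infty)$. Let
\[
i_0=e^{-L},\qquad T=\tau L,\qquad \beta(t)=\bar\beta(t/L),\qquad u=0 .
\]
The \emph{launch cost} $C_L$ is the infimum of $\int_0^T\|v\|^2dt$ over all $v$ for which the reach is at least $\delta$ at some time $t\le T$.
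\end{definition}

The deadline is proportional to $L$ because this is the time that a seed $e^{-L}$ needs to grow at a fixed exponential rate.

\section{Analysis of the Targeted SIS Epidemic}\label{sec:a1}

\subsection{The Constant $\kappa$ and Fixed Incentives}

\begin{lem}\label{lem:key}
On any network and for all $x,v\ge0$,
\begin{equation}\label{eq:key}
\av{x^3,A(vx)}\le\kappa\,\|v\|\,\|x\|_4^4 .
\end{equation}
Moreover,
\begin{equation}\label{eq:static}
\max\{\rho(v):v\ge0,\ \|v\|\le1\}=\kappa .
\end{equation}
\end{lem}

\begin{proof}
We may assume $\|x\|_4=\|v\|=1$. Put $y=x^3$, $z=vx$ and $f=\sqrt{y^2+z^2}=x\sqrt{x^4+v^2}$. The Cauchy--Schwarz inequality in $\mathbb R^2$ gives $y_jz_k+z_jy_k\le f_jf_k$. H\"older's inequality gives $\|f\|_{4/3}\le\|x\|_4\av{x^4+v^2}^{1/2}=\sqrt2$. By the symmetry of $w_jA_{jk}$,
\[
\av{y,Az}=\tfrac12\sum_{j,k}w_jA_{jk}(y_jz_k+z_jy_k)\le\tfrac12\av{f,Af}\le\kappa .
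\]
This is (\ref{eq:key}). Applying it to a nonnegative eigenvector of $A\diag(v)$ with eigenvalue $\rho(v)$ gives $\rho(v)\le\kappa\|v\|$. Conversely, let $f$ attain $\kappa$ with $\|f\|_{4/3}=1$, and put $v=f^{2/3}$. Then $\|v\|=1$, and the Rayleigh quotient of $\diag(\sqrt v)A\diag(\sqrt v)$ at the vector $v$ is $\av{f,Af}=\kappa$.
\end{proof}

\subsection{Comparison with Homogeneous Mixing}

The same constant controls the full nonlinear dynamics.

\begin{thm}\label{thm:compare}
Consider the SIS model on a regular network. For any campaign $(u,v)$, let $Y$ be the infected fraction under the uniform campaign $(\|u\|,\kappa\|v\|)$, so that
\begin{equation}\label{eq:Y}
\dot Y=(1-Y)\big(\|u\|+(\beta+\kappa\|v\|)Y\big)-\gamma Y,\qquad Y(0)=i_0 .
\end{equation}
Then $\av{i(t)}\le Y(t)$ for all $t\in[0,T]$.
\end{thm}

\begin{proof}
Let $p=4$ in the sender version and $p=4/3$ in the receiver version. We claim that
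\begin{equation}\label{eq:force}
\av{i^{p-1},\,u+M(\beta+v)i}\le\|u\|\,\|i\|_p^{p-1}+(\beta+\kappa\|v\|)\|i\|_p^p .
\end{equation}
For the term in $u$, use H\"older's inequality and $\|u\|_p\le\|u\|$. The latter holds for $p=4$ because $u$ is a constant vector, and for $p=4/3$ because $p\le2$. For the term in $\beta$, use H\"older's inequality and $\av{(Ai)^p}\le\av{A(i^p)}=\av{i^p}$. The term in $v$ is $\av{i^3,A(vi)}$ in the sender version and $\av{i,A(vi^{1/3})}$ in the receiver version. These are bounded by (\ref{eq:key}) with $x=i$ and $x=i^{1/3}$ respectively. This proves (\ref{eq:force}).

Each $i_j(t)$ stays in $(0,1)$. Define
\[
\Phi(z)=\int_0^z\frac{\zeta^{p-1}}{1-\zeta}\,d\zeta,\qquad \Psi(z)=\frac{z^p}{1-z},\qquad Z(t)=\Phi^{-1}\big(\av{\Phi(i(t))}\big).
\]
The derivative of $z^p$ with respect to $\Phi(z)$ is $p(1-z)$, which decreases. That of $\Psi(z)$ is $p+z/(1-z)$, which increases. So $z^p$ is a concave function of $\Phi(z)$ and $\Psi(z)$ is a convex one. Jensen's inequality gives
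\[
\|i\|_p\le Z,\qquad \av{\Psi(i)}\ge\Psi(Z).
\]
By (\ref{eq:i}) and (\ref{eq:force}), for almost every $t$,
\[
\frac{Z^{p-1}}{1-Z}\,\dot Z=\av{i^{p-1},u+M(\beta+v)i}-\gamma\av{\Psi(i)}
\le\|u\|Z^{p-1}+(\beta+\kappa\|v\|)Z^p-\gamma\Psi(Z).
\]
Thus $Z$ is a subsolution of (\ref{eq:Y}) with $Z(0)=i_0$. Hence $\av i\le\|i\|_p\le Z\le Y$.
\end{proof}

\subsection{The Exact Value of Targeting}

\begin{thm}\label{thm:value}
Consider the SIS model on a regular network, and fix any $T$, $\gamma$ and $\beta(\cdot)$.
\begin{enumerate}[(a)]
\item For all $i_0,b,c$ we have $J_{\rm uni}(b,c/\kappa^2)\le J_{\rm tar}(b,c)\le J_{\rm uni}(b,c)$.
\item For every $0<K<\kappa^2$ there are $i_0,b,c$ with $J_{\rm tar}(b,c)<J_{\rm uni}(b,c/K)$.
\end{enumerate}
In particular, $J_{\rm tar}(b,c)=J_{\rm uni}(b,c)$ for all $i_0,b,c$ if and only if $\kappa=1$.
\end{thm}

\begin{proof}
At weights $(b,c/\kappa^2)$, the uniform campaign of Theorem \ref{thm:compare} costs what $(u,v)$ costs at weights $(b,c)$, and its reach is no smaller. This gives the first inequality in (a), and the second is immediate. Part (b) is proved in \ref{app:sharp}. If $\kappa>1$, it applies with $K=1$.
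\end{proof}

When $\kappa=1$, Theorem \ref{thm:compare} leaves the rate of spending unchanged at every instant and does not lower the reach at any instant. It also respects upper bounds on the controls that are common to all groups. Uniform campaigns therefore lose nothing under discounting, under budget constraints, or under the control bounds of \cite{kk14}. When $\kappa>1$, the examples that approach the factor $\kappa^2$ have small seeds and expensive direct recruitment. For other data the gain may be smaller.

\section{Analysis of the Targeted SIR Epidemic}\label{sec:a2}

\subsection{Comparison with Homogeneous Mixing}

\begin{thm}\label{thm:sir}
Consider the SIR model on a regular network. If a campaign $(u,v)$ has reach $\delta$ at time $T$, then the uniform campaign
\[
\bar u=\frac{\|u\|}{1-\delta},\qquad \bar v=\frac{\kappa\|v\|+\delta\beta}{1-\delta}
\]
has reach at least $\delta$ at time $T$. Moreover, Theorem \ref{thm:value}(b) holds for the SIR model.
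\end{thm}

\begin{proof}
Let $\dot X=\|u\|+(\beta+\kappa\|v\|-\gamma)X$ with $X(0)=i_0$. From $s\le1$ and (\ref{eq:force}) we get $\av i\le\|i\|_p\le X$. By (\ref{eq:sir}), $\delta\le X(T)+\gamma\int_0^TX\,dt$.

Suppose that the uniform campaign had reach below $\delta$. Its susceptible fraction would exceed $1-\delta$ throughout. Since $(1-\delta)(\beta+\bar v)=\beta+\kappa\|v\|$, its infected fraction would be at least $X$. By (\ref{eq:sir}) its reach would then be at least $\delta$, a contradiction. The last assertion is proved in \ref{app:sharp}.
\end{proof}

\subsection{Incentives that Move Between Groups}

The rest of this section applies to SIS as well as SIR, and the network need not be regular. While few people are infected, both models are described by $\dot x=M(d(t))x$, where $d=\beta+v$ and $x=e^{\gamma t}i$. Growth is not bounded by the exponential of $\int\rho(d(t))\,dt$. For example, if two groups meet only each other, $\beta=0$, and the groups are paid alternately, then $\rho(d(t))=0$ at all times although $x$ grows exponentially. However, any convex majorant of $\rho$ that also dominates a multiple of $d$ does bound the growth.

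\begin{thm}\label{thm:switch}
Let $\mathcal D\subset[0,\infty)^N$ be closed and convex and contain a strictly positive vector. Let $G:\mathcal D\to(0,\infty)$ be continuous and convex. Suppose that $\rho(d)\le G(d)$ and $\max_jd_j\le K_0G(d)$ on $\mathcal D$, for a constant $K_0$. Then there is a constant $K$ such that every nonnegative solution of $\dot x=M(d(t))x$, with $d(t)\in\mathcal D$ measurable and $G(d(t))$ locally integrable, satisfies
\[
\|x(t)\|\le K\|x(0)\|\exp\int_0^tG(d(t'))\,dt' \qquad (t\ge0).
\]
\end{thm}

\begin{proof}
We begin with the receiver version, $\dot x=d\,(Ax)$. Put $g(t)=G(d(t))$ and $\Gamma(t)=\int_0^tg$. Fix a strictly positive $d^0\in\mathcal D$. We weight the state by a moving average of past allocations,
\[
m(t)=e^{-\Gamma(t)}\frac{d^0}{G(d^0)}+\int_0^te^{\Gamma(t')-\Gamma(t)}d(t')\,dt' .
\]
This vector is strictly positive and satisfies $\dot m=d-gm$. Let
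\[
\alpha(t)=\frac{e^{-\Gamma(t)}}{G(d^0)}+\int_0^te^{\Gamma(t')-\Gamma(t)}dt'
\]
be the total weight. Then $m/\alpha\in\mathcal D$, and Jensen's inequality gives
\[
\alpha\,G(m/\alpha)\le e^{-\Gamma(t)}+\int_0^te^{\Gamma(t')-\Gamma(t)}g(t')\,dt'=1 .
\]
Therefore $\rho(m)\le1$ and $m\le K_0$.

Let $V=\av{x^2/m}$ and $E=\av{x,Ax}$. The Rayleigh bound at the vector $x/\sqrt m$ gives $0\le E\le\rho(m)V\le V$. Since $A$ is self-adjoint, $\dot E=2\av{d,(Ax)^2}$. Also
\[
\dot V=gV+\Big\langle d,\ 2\frac xm\,(Ax)-\frac{x^2}{m^2}\Big\rangle\le gV+\av{d,(Ax)^2}.
\]
Hence $W=2V-E$ satisfies $V\le W\le2V$ and $\dot W\le2gV\le2gW$. It follows that
\[
\|x(t)\|^2\le K_0W(t)\le2K_0V(0)e^{2\Gamma(t)}\le\frac{2K_0G(d^0)}{\min_jd^0_j}\,\|x(0)\|^2e^{2\Gamma(t)} .
\]

For the sender version, let $z$ solve the receiver equation from the constant vector $z(0)=\max_jx_j(0)/\min_j(A1)_j$. Then $Az$ solves the sender equation and $Az(0)\ge x(0)$. The equation preserves order, so $x\le Az$ at all times, and the bound for $z$ applies.
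\end{proof}

For compact $\mathcal D$ we may take $G$ to be the constant $\max_{\mathcal D}\rho$. So no motion within $\mathcal D$, at any speed, gives a higher growth rate than the best fixed allocation.

\subsection{Solution to the Launch Problem}

The static problem at interest level $\beta\ge0$ and price $\mu>0$ is
\begin{equation}\label{eq:h}
h(\beta,\mu)=\max_{v\ge0}\big\{\rho(\beta+v)-\mu\|v\|^2\big\}.
\end{equation}

\begin{thm}\label{thm:seed}
On any network, for SIS and for SIR, and for every $\delta\in(0,1)$, the launch cost of Definition \ref{def:launch} satisfies
\begin{equation}\label{eq:Cstar}
\lim_{L\to\infty}\frac{C_L}{L}=C^*:=\inf\Big\{\int_0^\theta\|v(y)\|^2dy\ :\ 0<\theta\le\tau,\ v\ge0,\ \int_0^\theta\big[\rho(\bar\beta(y)+v(y))-\gamma\big]dy\ge1\Big\}.
\end{equation}
If $C^*>0$, the infimum is attained by a pair $(\theta,v)$ for which there is a single $\mu>0$ such that $v(y)$ solves (\ref{eq:h}) at $\beta=\bar\beta(y)$ for every $y\le\theta$.
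\end{thm}

\begin{proof}
The lower bound rests on Theorem \ref{thm:switch} with $G(d)=h(\beta,\mu)+\mu\|d-\beta\|^2$. The upper bound runs a step approximation of $v(t/L)$ and ends with a short uniform push. The full argument is in \ref{app:seed}.
\end{proof}

\section{Results}\label{sec:res}

We first evaluate $\kappa$. We then describe the launch plan for constant and for variable spreading rates, and finally show why the network must be undirected.

\subsection{When is the Uniform Campaign Optimal?}

On a regular network, suppose that a set of groups with share $w$ keeps a fraction $\pi$ of its contacts to itself. Its indicator shows that $\kappa^2\ge\pi^2/w$. So a community of one percent that keeps half of its contacts forces $\kappa^2\ge25$. The next theorem gives a general test and treats two families of networks.

\begin{thm}\label{thm:kappa}
\leavevmode
\begin{enumerate}[(a)]
\item On a regular network, let $\lambda$ be the norm of $A$ on vectors of mean zero, and let $H=\max_{j,k}|A_{jk}/w_k-1|$. Then $\kappa^2\le\max\{1,9\lambda H\}$. If $\kappa=1$, every eigenvalue of $A$ other than $1$ is at most $1/3$.
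\item Let the groups be the points of $\{-1,1\}^n$, with equal shares. Suppose that a contact agrees with a person in trait $l$ with probability $(1+\xi_l)/2$, independently over $l$, where $0\le\xi_l<1$. Then
\[
\kappa^2=\prod_{l:\ \xi_l>1/3}\frac{8\xi_l^2}{6\xi_l-1-\xi_l^2},
\]
and $\kappa=1$ if and only if every $\xi_l\le1/3$.
\item Let $DA$ be the adjacency matrix of a connected simple $D$-regular graph on $N$ equal groups. Then $\kappa^2\ge N/(2D^{3/2})$. If all adjacency eigenvalues other than $D$ have modulus at most $2\sqrt D$, then $\kappa^2\le\max\{1,18N/D^{3/2}\}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The operator $f\mapsto Af-\av f$ has norm $\lambda$ on $L^2$ and norm $H$ from $L^1$ to $L^\infty$. By the Riesz--Thorin theorem its norm from $L^{4/3}$ to $L^4$ is at most $\sqrt{\lambda H}$. Hence
\[
\av{f,Af}\le\av f^2+\sqrt{\lambda H}\,\|f-\av f\|_{4/3}^2 .
\]
Ricard and Xu \cite{rx} prove that $\av f^2+(p-1)\|f-\av f\|_p^2\le\|f\|_p^2$ for $1<p\le2$. The case $p=4/3$ gives $\kappa\le\max\{1,3\sqrt{\lambda H}\}$.

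Next let $g$ be a unit eigenvector of mean zero with eigenvalue $\lambda'$, and put $f=1+\varepsilon g$. Then $\av{f,Af}=1+\lambda'\varepsilon^2$ and $\|f\|_{4/3}^2=1+\varepsilon^2/3+o(\varepsilon^2)$. So $\kappa=1$ forces $\lambda'\le1/3$.

(b) We have $A=B^2$, where $B$ is the matrix of the same form with parameters $\sqrt{\xi_l}$. Since $B$ is nonnegative and self-adjoint, $\kappa=\|B\|_{4/3\to2}^2=\|B\|_{2\to4}^2$. The norm from $L^2$ to $L^4$ is multiplicative under tensor products \cite{bonami,beckner}, so it suffices to treat one trait. A unit vector has the form $f(\pm1)=a_0\pm a_1$ with $a_0^2+a_1^2=1$. With $q=a_1^2$,
\[
\|Bf\|_4^4=a_0^4+6\xi a_0^2a_1^2+\xi^2a_1^4=1+2(3\xi-1)q-(6\xi-1-\xi^2)q^2 .
\]
For $\xi\le1/3$ the middle expression is at most $1$. For $\xi>1/3$ the maximum is at $q=(3\xi-1)/(6\xi-1-\xi^2)\in(0,1)$, and it equals $8\xi^2/(6\xi-1-\xi^2)>1$.

(c) Let $f$ be $1$ at one vertex, $D^{-3/4}$ at its neighbors and $0$ elsewhere. Then $\|f\|_{4/3}^2=(2/N)^{3/2}$ and $\av{f,Af}\ge2D^{-3/4}/N$. This gives the lower bound. The upper bound is (a) with $\lambda\le2/\sqrt D$ and $H\le N/D$.
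\end{proof}

For instance, take two equal communities and the SIS model. If each keeps between one half and two thirds of its contacts to itself, the homogeneous campaign is optimal for every deadline and every interest profile. If each keeps more than two thirds, then for some data it is strictly better to treat the two identical communities differently.

\subsection{Constant Spreading Rate}

Let $\bar\beta=\beta$ be constant, and suppose that the message dies out unaided, that is, $\rho(\beta)<\gamma$. The quantity
\[
\min\Big\{\frac{\|v\|^2}{\rho(\beta+v)-\gamma}\ :\ v\ge0,\ \rho(\beta+v)>\gamma\Big\}
\]
is a lower bound in (\ref{eq:Cstar}). A minimizer $v$, held fixed, attains it whenever $\tau\ge1/(\rho(\beta+v)-\gamma)$. For $\beta=0$ and $\gamma\tau\ge1$, identity (\ref{eq:static}) gives
\[
C_L\sim\frac{4\gamma}{\kappa^2}\,\log\frac1{i_0}.
\]
In this case the limiting plan holds the reproduction number $\rho(v)/\gamma$ at $2$, with incentives proportional to $f^{2/3}$, where $f$ attains $\kappa$.

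\subsection{Variable Spreading Rate}

\begin{thm}\label{thm:phase}
Each regular network has a constant $\chi\in[0,\infty)$ such that problem (\ref{eq:h}) has a uniform maximizer if and only if $\beta\mu\ge\chi$. If $\beta\mu>\chi$, the only maximizer is $v=1/(2\mu)$. Moreover, $\chi=0$ if and only if $\kappa=1$.
\end{thm}

\begin{proof}
The best uniform incentive is $v_0=1/(2\mu)$. Expanding the square shows that it solves (\ref{eq:h}) if and only if
\begin{equation}\label{eq:test}
\rho(d)-\av d\le\mu\|d-(\beta+v_0)\|^2\qquad\text{for all }d\ge\beta .
\end{equation}
By homogeneity this depends only on $\beta\mu$. By continuity it holds for a closed set of values of $\beta\mu$.

Suppose that (\ref{eq:test}) holds at $\beta$, and let $\beta'>\beta$. Put $\alpha=(\beta'+v_0)/(\beta+v_0)>1$. If $d\ge\beta'$ then $d/\alpha\ge\beta$, and (\ref{eq:test}) applied to $d/\alpha$ gives
\[
\rho(d)-\av d\le(\mu/\alpha)\|d-(\beta'+v_0)\|^2 .
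\]
So $v_0$ is the only maximizer at $\beta'$.

Near $d=1$ the eigenvalue $\rho(d)$ is simple, hence smooth, and its derivative at $1$ in a direction $e$ is $\av e$. By compactness of $\{d\ge0:\av d=1\}$ and homogeneity, there is a constant $K$ with $\rho(d)-\av d\le K\|d-\av d\|^2/\av d$ for all nonzero $d\ge0$. Since $\av d$ is the constant nearest to $d$, condition (\ref{eq:test}) holds when $\beta\mu\ge K$. Thus $\chi$ exists and is finite. Finally, (\ref{eq:static}) gives $h(0,\mu)=\kappa^2/(4\mu)$, while $v_0$ yields $1/(4\mu)$ at $\beta=0$.
\end{proof}

When $C^*>0$, the plan of Theorem \ref{thm:seed} on a regular network therefore pays everyone one constant incentive while $\bar\beta>\chi/\mu$, and favors some groups while $\bar\beta<\chi/\mu$. With strictly rising interest, as before an election, it changes at most once, from targeted to uniform. With strictly falling interest the order is reversed. Either phase may be absent.

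\subsection{Comparison with Directed Networks}

Theorem \ref{thm:switch} fails without the symmetry of $w_jA_{jk}$. On a directed cycle of $N$ equal groups with $\beta=0$, the sender equation is $\dot x_{j+1}=v_jx_j$. A fixed incentive with $\|v\|\le1$ gives the growth rate $(\prod_jv_j)^{1/N}\le1$. Instead, give the incentive $\sqrt N$ to each group in turn, for a time $e/\sqrt N$. The next group then holds at least $e$ times the infection of the current one. The growth rate is at least $\sqrt N/e$, which exceeds $1$ for $N\ge8$.

\section{Conclusion}\label{sec:con}

We have studied word-of-mouth incentives that vary over time and over the groups of an undirected network. For SIS on a regular network, the largest advantage of targeting is exactly a factor $\kappa^2$ in the price of incentives. This identifies the regular networks on which the campaign for homogeneous mixing is always globally optimal. For small seeds, slowly varying interest and no direct recruitment, the SIS and SIR problems on any undirected network reduce, to leading order, to static eigenvalue problems.

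Three questions remain open. For SIR, the condition $\kappa=1$ is necessary for uniform campaigns to be always optimal, but we have proved sufficiency only up to the correction in Theorem \ref{thm:sir}. In the sender version we have not treated targeted direct recruitment. We also give no efficient algorithm for the static problem (\ref{eq:h}) on a general network.

\appendix

\section{Proof for Theorem \ref{thm:value}(b) (Sharpness for SIS and SIR)}\label{app:sharp}

We first record two estimates, which hold on any network and in both models. Let $u=0$, $i_0=e^{-L}$ and $T\le\tau L$, where $\tau$ is fixed and $L\to\infty$. Let $\sigma$ be the first time at which $\max_ji_j=L^{-2}$. Up to time $\min\{\sigma,T\}$ we have $s\ge1-\eta_L$, where $\eta_L=(1+\gamma\tau L)L^{-2}\to0$.

\emph{Growth.} Suppose that $\beta+v\ge d$ on $[t_1,t_2]\subset[0,\min\{\sigma,T\}]$, where $d$ is a strictly positive vector. There $di/dt\ge(1-\eta_L)M(d)i-\gamma i$. Comparison with the positive Perron eigenvector of $M(d)$ gives
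\begin{equation}\label{eq:grow}
\min_ji_j(t_2)\ge k_d\,\exp\Big(\big[(1-\eta_L)\rho(d)-\gamma\big](t_2-t_1)\Big)\min_ji_j(t_1).
\end{equation}
Here $k_d>0$ is the ratio of the least to the greatest entry of that eigenvector. It does not change when $d$ is multiplied by a scalar.

\emph{Final push.} Fix $\delta<\delta'<1$. From time $\sigma$, apply the uniform incentive $R=(\log L)^2$. We claim that $i\ge\delta$ at some time $\sigma+o(1)$, and that the reach stays at least $\delta$ while this incentive is kept.

Let $n_j(t)$ be $i_j(\sigma)$ plus the infections in group $j$ during $[\sigma,t]$. Then $n_j$ is nondecreasing, $i\ge e^{-\gamma(t-\sigma)}n$, and $s\ge1-\eta_L-n$. Put $k=e^{-\gamma}(1-\delta')/2$ and $a=\min_j(A1)_j>0$. For large $L$ and $t\le\sigma+1$,
\[
\dot n_j\ge kR\,(An)_j\qquad\text{whenever }n_j<\delta' .
\]
In time $1/R$, a lower bound on one coordinate passes to its neighbors with the loss of a constant factor. By irreducibility, $\min_jn_j$ is at least a constant times $L^{-2}$ at time $\sigma+N/R$. Each further interval of length $1/R$ multiplies this lower bound by $1+ka$, until it reaches $\delta'$. This takes time $O(\log L)/R=o(1)$, and then $i\ge e^{-o(1)}\delta'\ge\delta$.

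In the SIR model the reach never decreases. In the SIS model the region $i\ge\delta$ is invariant once $(1-\delta)Ra>\gamma$. This proves the claim.

\emph{The example.} Now let the network be regular and let $T$ be fixed. Choose $K<K_1<K_2<\kappa^2$ and $\delta\in(K_1/K_2,1)$, and set
\[
i_0=e^{-L},\qquad b=e^{2L},\qquad c=K_1T/L^2 .
\]
By (\ref{eq:static}) and continuity, there is a strictly positive $g$ with $\|g\|=1$ and $\rho(g)>\sqrt{K_2}$. Fix $T'$ with $T\sqrt{K_2}/\rho(g)<T'<T$. Use $u=0$ and $v=Lg/(T\sqrt{K_2})$ until time $\sigma$, and the final push from then until $T$. For large $L$ we have $\sigma<T'$, since otherwise (\ref{eq:grow}) would give $i(T')>1$. The reach at $T$ is at least $\delta$, and the cost is at most $K_1/K_2+cTR^2=K_1/K_2+o(1)$. Hence
\[
\limsup_{L\to\infty}J_{\rm tar}(b,c)\le K_1/K_2-\delta<0 .
\]

A uniform campaign with $J\le0$ at weights $(b,c/K)$ costs at most $1$. By the Cauchy--Schwarz inequality it has $\int u\le\sqrt Te^{-L}$ and $\int v\le L\sqrt{K/K_1}$. In either model its reach $Y$ satisfies $\dot Y\le u+(\beta+v)Y$. Therefore
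\[
Y(T)\le(1+\sqrt T)\exp\Big(-L+L\sqrt{K/K_1}+\int_0^T\beta\,dt\Big)\to0 .
\]
So $\liminf_{L\to\infty}J_{\rm uni}(b,c/K)\ge0$, and any large $L$ gives the required data. \qed

\section{Proof for Theorem \ref{thm:seed} (The Launch Cost)}\label{app:seed}

Since $\rho(d)\le\kappa\|d\|$, the maximum in (\ref{eq:h}) is attained. The maximizers are bounded uniformly when $\beta$ is bounded and $\mu$ is bounded away from zero. The function $h$ is continuous, nondecreasing in $\beta$ and convex in $\mu$, and $h\ge\kappa^2/(4\mu)$. A large uniform incentive is feasible in (\ref{eq:Cstar}), so $C^*<\infty$.

\emph{Step 1: upper bound.} Take a feasible pair $(\theta,v)$ of finite cost. Adding a small positive constant to $v$ increases $\rho$ strictly, and so makes the constraint strict. The function $\rho$ is continuous with linear growth. We can therefore approximate $v$ in $L^2$ by a strictly positive step function, replace $\bar\beta$ by its minimum on each of finitely many short steps, and reduce $\theta$ below $\tau$. The constraint stays strict and the added cost is arbitrarily small.

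Run $v(t/L)$ until the time $\sigma$ of \ref{app:sharp}. For large $L$ we have $\sigma<\theta L$, since otherwise (\ref{eq:grow}), applied on each step, would give $i(\theta L)>1$. The final push then attains reach $\delta$ before the deadline, at cost at most $(\log L)^4$. Hence $\limsup C_L/L\le C^*$.

\emph{Step 2: an inequality for all campaigns.} Let $C=\liminf C_L/L$. Take successful controls with cost $(C+o(1))L$ along a sequence $L\to\infty$. In either model there is a time $\theta_LL\le\tau L$ at which $\av i\ge\delta/(1+\gamma\tau L)$. Passing to a subsequence, we may assume $\theta_L\to\theta$.

Fix $\mu,\eta>0$. Divide $[0,\tau]$ into finitely many intervals on each of which $\bar\beta$ varies by at most $\eta$. Let $\beta_l$ be its minimum on interval $l$. On the corresponding stretch of real time, apply Theorem \ref{thm:switch} with
\[
\mathcal D=\{d\ge\beta_l\},\qquad G(d)=h(\beta_l,\mu)+\mu\|d-\beta_l\|^2 .
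\]
Here $\rho\le G$ by (\ref{eq:h}), and $K_0$ exists because $h>0$ and $G$ grows quadratically. For $d=\beta(t)+v(t)$ we have
\[
G(d)\le h(\beta(t),\mu)+\mu(\|v(t)\|+\eta)^2 .
\]
Since $s\le1$, the vector $e^{\gamma t}i(t)$ is dominated by the solution of the linear equation. Multiplying the bounds for the successive intervals gives
\[
\frac{\delta}{1+\gamma\tau L}\le K'\exp\Big(-L-\gamma\theta_LL+L\int_0^{\theta_L}h(\bar\beta(y),\mu)\,dy+\mu\int_0^{\tau L}(\|v\|+\eta)^2dt\Big),
\]
where $K'$ does not depend on $L$. The last integral is at most $\big((\sqrt C+\eta\sqrt\tau)^2+o(1)\big)L$. Take logarithms, divide by $L$, and let $L\to\infty$ and then $\eta\to0$. We obtain
\begin{equation}\label{eq:dual}
1+\gamma\theta\le\int_0^\theta h(\bar\beta(y),\mu)\,dy+\mu C\qquad\text{for every }\mu>0 .
\end{equation}
In particular $\theta>0$, since $1\le\mu C$ cannot hold for every $\mu$.

\emph{Step 3: a feasible plan.} Let $q>0$ with $q\ge C$. The convex function
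\[
F(\mu)=\int_0^\theta h(\bar\beta(y),\mu)\,dy+\mu q
\]
tends to infinity as $\mu\to0$ and as $\mu\to\infty$. Let $\mu$ minimize it. Let $v_-(y)$ and $v_+(y)$ be measurable choices of maximizers of (\ref{eq:h}) at $(\bar\beta(y),\mu)$ with least and greatest norm. By Danskin's theorem, the right and left derivatives of $h$ in $\mu$ are $-\|v_-\|^2$ and $-\|v_+\|^2$. Minimality of $\mu$ and dominated convergence give
\[
\int_0^\theta\|v_-\|^2dy\le q\le\int_0^\theta\|v_+\|^2dy .
\]
Using $v_-$ before a suitable time and $v_+$ after it, we obtain a plan $v$ of cost exactly $q$ that solves (\ref{eq:h}) at every $y$. By (\ref{eq:dual}),
\[
\int_0^\theta\rho(\bar\beta+v)\,dy=F(\mu)\ge1+\gamma\theta .
\]
So $(\theta,v)$ is feasible and $C^*\le q$. Hence $C^*\le C$, which with Step 1 proves (\ref{eq:Cstar}). If $C^*>0$, the choice $q=C=C^*$ gives the stated minimizer. \qed

\end{document}
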